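# PAC-Private Prediction Can Reveal Records That the Unprotected Model Hides

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-private prediction, due to Zhu, Sridhar and Devadas, trains $m$ models on overlapping halves of a data universe and hides which half is the secret training set. Its guarantees are proved against an adversary who already knows the universe. One might expect far stronger protection against an adversary who does not. We show that this fails in general, and that privatization can increase the leakage.

We give a binary classification task with $n$ records and $d$ features on which the weights of a counting classifier almost never reveal a record. After privatization with $m\ge C\log n$ models and a small enough budget, $O(d\log d)$ short, non-adaptive, label-only queries recover every record. The cause is that the service exposes its whole ensemble. At small budgets, any linearly independent integer linear classifiers can be extracted exactly. On our task, the leakage about the universe can reach $(1-o(1))m$ times the information in one unprotected model, and $m$ is the largest possible factor. When $n$ is large relative to $m$, a polynomial-time attack also reconstructs our task from every symmetric voting rule that respects unanimous votes, including rules with zero mutual information.

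## 1. Introduction

A model served behind an API exposes only its predictions, so it is natural to privatize these in place of the weights [2]. Zhu, Sridhar and Devadas [1] do so under PAC privacy [3, 4]. The curator draws $m$ subsets of a universe $U$ of records, trains a model on each, and picks one subset $S$ as the secret. Each prediction is perturbed according to how much the $m$ models disagree on it. After $T$ adaptive queries with per-query budget $b$, the mutual information (MI) between the secret and the answers is at most $bT$.

This bound is conditional on $U$ and the $m$ subsets. An adversary who knows them can guess $S$ with probability $1/m$, and can name a record of $S$ with probability $1/2$. The reconstruction guarantees of [1] therefore never fall below these rates. A real user of the API knows neither $U$ nor the subsets. The authors point out that such a user starts from a much smaller success rate, and suggest that this may permit a smaller $m$ [1, §4.3 and App. C].

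How much can the guarantees be improved for this adversary? Later work notes that $U$ lies outside the formal guarantee [5], and observes that a memorized canary can survive privatization [6]. These findings leave open the modest hope that the private service is at least as safe as the model it replaces.

**Our Contributions.** We show that it can be much less safe, and we determine the worst case. All attacks concern binary linear classifiers and a fixed family of subsets, and they see only labels.

1. *Extraction.* When $mbT$ is small, any $m$ linearly independent integer models can be extracted exactly from the service of [1] by rational queries. The query count is optimal in high dimension (Theorem 3.2).
2. *Reconstruction.* We give a task on which the unprotected weights hide the records, while the private service reveals all of them to short 0/1 queries. This needs $m\ge C\log n$ and small $mbT$ (Theorem 4.3). For the same learner on any universe in which each record has a unique word, rare words can be traced to their records (Theorem 4.4).
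3. *Other rules.* On this task, reconstruction succeeds against every symmetric voting rule that respects unanimity, provided $n$ is large relative to $m$. The rule may change with the history (Section 5).
4. *Tight limits.* On this task, an adversary with no knowledge of the universe attains the rates $1/m$ and $1/2$ up to a small error. Privatization multiplies the leakage of a deterministic learner by at most $m$, and the factor $(1-o(1))m$ is attained for large $n$ (Section 6).

The effect is present at the main operating point of [1], where $m=128$, $b=2^{-32}$ and $T=10^6$. On an instance of our task with 50,000 records, the adversary recovers a chosen record with probability above 96%. From the unprotected weights, its probability is below $10^{-56}$.

No theorem of [1] is contradicted. The index of the secret subset stays hidden while the records are exposed.

**Paper Organization.** Section 2 recalls the mechanism and fixes the threat model. Section 3 extracts the ensemble, and Section 4 reconstructs records. Section 5 treats other voting rules. Section 6 gives the matching limits and the concrete example. Section 7 discusses related work and Section 8 concludes. Longer proofs are in the appendix.

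## 2. Background

### 2.1 PAC-Private Prediction

Let $U$ consist of $n$ records and let $m\ge4$ be even. Let $\mathcal A\subset\{0,1\}^m$ be the set of vectors with $m/2$ ones, and put
$$\mu=|\mathcal A|=\binom m{m/2}\ge \frac{2^m}{\sqrt{2m}}.$$
Each record $i$ receives an independent uniform *signature* $a_i\in\mathcal A$. The subset $S_j$ consists of the records with $a_i(j)=1$. The secret is $S=S_J$ for an independent uniform $J\in[m]$.

A deterministic learner maps $S_j$ to $w_j=w(S_j)\in\mathbb Z^d$. Model $j$ predicts 1 on a query $x\in\mathbb Q^d$ if $\langle w_j,x\rangle\ge1$, and 0 otherwise. Write
$$V(x)=\{j:\langle w_j,x\rangle\ge1\}.$$

The curator keeps a belief $P_t$ on $[m]$, initially uniform. On query $x_t$ it adds Gaussian noise to the one-hot prediction of model $J$. It updates the belief from the noisy vector and releases the argmax $Y_t\in\{0,1\}$. We call this the *Gaussian service*.

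Let $q=P_{t-1}(V(x_t))$. The covariance of the one-hot prediction has rank at most one and trace $2q(1-q)$. The calibration of [1] thus adds noise of variance $2q(1-q)/b$ to the difference $\pm1$ of its two coordinates. A unanimous vote is released unchanged. Otherwise the prediction of model $J$ is flipped with probability
$$\varepsilon(q)=\Phi\Big(-\sqrt{b/(2q(1-q))}\Big),\tag{1}$$
where $\Phi$ is the standard normal distribution function.

**Theorem 2.1** ([1, Lemma 3.2, Theorem 3.3, Remark 3.4]). *Fix $U$ and the subsets. For any adaptive adversary, $P_t$ is the posterior of $J$ given the first $t$ queries and noisy vectors. Moreover, $\mathbb E\,D_{\rm KL}(P_T\|P_0)\le B:=bT$.*

By Pinsker's inequality, an adversary who knows the subsets improves on its prior success rate by at most $\sqrt{B/2}$.

We assume throughout that $b\le1/(600m)$. The parameter $\delta$ lies in $(0,1/2)$, and $C$ is a sufficiently large absolute constant.

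### 2.2 Threat Model

**Definition 2.2 (Uninformed Adversary).** An *uninformed adversary* knows the algorithms, their parameters and, if $U$ is random, its distribution. It does not know $U$, the signatures or $J$. It submits the first $T$ queries to the service. Its *view* consists of its own coins and the labels $Y_1,\dots,Y_T$.

## 3. Extracting the Ensemble

### 3.1 Detecting Disagreement

At a small budget, a single dissenting model turns a deterministic answer into a nearly fair coin. This reveals almost nothing about $J$, but it does reveal that some model dissents.

Call model $j$ *live* at step $t$ if $P_{t-1}(j)\ge1/(100m)$.

**Lemma 3.1.** *Fix $U$ and the subsets.*

1. *If $V(x_t)=\emptyset$, then $Y_t=0$. If $V(x_t)$ contains a live model, then given the past and $x_t$, we have $Y_t=1$ with probability at least $\frac12-4\sqrt{mb}\ge\frac13$.*
2. *The expected number of models that fail to stay live for all $T$ steps is at most $1.06\,mB$.*

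*Proof.* Given the past, $J\sim P_{t-1}$. Hence $Y_t=1$ with probability $q(1-\varepsilon(q))+(1-q)\varepsilon(q)$. For $q\ge\frac12$ this is at least $\frac12$. For $q<\frac12$ it is at least $\varepsilon(q)$, and $2q(1-q)\ge q\ge1/(100m)$. Part 1 follows from (1) and $\Phi(-u)\ge\frac12-u/\sqrt{2\pi}$.

Let $\phi(u)=u\ln u-u+1$, which is convex and nonnegative. Each $P_t(j)$ is a martingale, so $\phi(mP_t(j))$ is a submartingale. If $j$ ceases to be live, this submartingale exceeds $\phi(0.01)>1/1.06$. By Doob's inequality, that has probability at most $1.06\,\mathbb E\,\phi(mP_T(j))$. Now sum over $j$, use $\sum_j\phi(mP_T(j))=mD_{\rm KL}(P_T\|P_0)$, and apply Theorem 2.1. ∎

Call a service *ideal* if it answers 0 when $V(x_t)=\emptyset$, and otherwise answers 1 with conditional probability at least $\frac12-4\sqrt{mb}$. Modify the Gaussian service so that it answers $\mathbf 1[V(x_t)\ne\emptyset]$ from the first step at which some model is not live. The result is ideal, and it differs from the original with probability at most $1.06\,mB$. We may therefore analyze attacks on ideal services and add this term to the failure probability.

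### 3.2 Linear Classifiers

**Theorem 3.2 (Ensemble Extraction).** *Let $w_1,\dots,w_m\in\{-K,\dots,K\}^d$ be linearly independent. An uninformed polynomial-time adversary makes*
$$T=O\big(m\,[\,d\log(2K)+m\log(mK)+\log(1/\delta)\,]\big)$$
*queries to the Gaussian service and outputs $\{w_1,\dots,w_m\}$ with probability at least $1-\delta-1.06\,mB$.*

*Proof.* Rescaling a query gives noisy comparisons with $\max_j\langle w_j,x\rangle$. A direction orthogonal to the known models exposes a new one. See Appendix A.2 for the full proof. ∎

**Remark 3.3 (Optimality).** Fixing the first $m$ coordinates to form an identity matrix leaves $(2K+1)^{m(d-m)}$ ensembles. Each answer is one bit. For constant $\delta$ and $d\ge2m\log_2m$, the query count is therefore optimal up to a constant factor. These queries need high precision, whereas those of Section 4.2 are 0/1 vectors.

## 4. Reconstructing Records

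### 4.1 Setting

A record is a set of words $x\in\{0,1\}^d$ with a label $y\in\{\pm1\}$. The *counting learner* outputs
$$w(S)=\sum_{(x,y)\in S}yx .$$
This is the unnormalized difference of the class centroids. On a document $x\in\{0,1\}^d$ it predicts the positive class exactly when $\langle w,x\rangle>0$.

**Definition 4.1 (Linkage Task).** Let $n$ be even and $s\ge2$. There are $s$ fields, each with $n/2$ positive and $n/2$ negative words, so $d=sn$. A record has one word from each field, all of one sign, and its label is that sign. The universe $U$ is a uniformly random partition of the words into $n$ records. We call the words of the first field *names*.

One may think of the fields as names, addresses and account numbers. The possible values are public, and the sensitive fact is which values belong together. For a word $v$, write $y_v$ for its sign and $a_v$ for the signature of its record. Then $w_j(v)=y_va_v(j)$.

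The learner is accurate and stable on this task, and its weights hide the records.

**Proposition 4.2.** *On the linkage task:*

1. *Form a test document from uniform independent words of one sign, one per field. All $m$ models classify it correctly with probability at least $1-m2^{-s}-s^2/n$.*
2. *The model $w(U)$ does not depend on $U$.*
3. *Given $w(S)$, no algorithm outputs a record of $U$ with probability above $(8/n)^{s-1}+4e^{-n/16}$.*

*Proof.* Negative documents are always classified correctly. The words of a positive document come from distinct records except with probability at most $s^2/n$. In that case each model has seen none of them with probability $2^{-s}$. This proves part 1. Part 2 holds because $w(U)=(y_v)_v$.

For part 3, divide the records into four classes by label and by membership in $S$. The vector $w(S)$ specifies exactly the class of each word. Given it, $U$ is uniform among the partitions that respect these classes. A tuple of words from a class of $n_c$ records is then a record with probability at most $n_c^{-(s-1)}$. Each $n_c$ is $\mathrm{Bin}(n/2,\frac12)$, and is below $n/8$ with probability at most $e^{-n/16}$. ∎

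### 4.2 Reconstruction from Short Documents

One model reveals one bit of each word's signature. The ensemble reveals enough bits to identify the word's record.

---
**Algorithm 1: Linking by Masks**

1. Set $r=\lceil\log_2m\rceil+1$ and $L=\Theta(\log(d/\delta))$.
2. Fix $L$ disjoint *masks* $(Q,u)$, each a set $Q$ of $r$ negative names and one positive name $u$.
3. For each mask and each word $v$, form the document $Q\cup\{v\}$ if $v$ is positive and $Q\cup\{u,v\}$ if $v$ is negative. Submit it 18 times, and record whether any answer is 1.
4. Each word now has an $L$-bit string. Join each name to the words of its sign whose strings are within Hamming distance $L/250$ of its own.
---

**Theorem 4.3 (Reconstruction).** *Consider the linkage task with $m\ge6\log_2(n/\delta)$ and $n\ge C\log m\,\log(d/\delta)$. Algorithm 1 makes $T=O(d\log(d/\delta))$ non-adaptive queries to the Gaussian service, each a document of at most $\lceil\log_2m\rceil+3$ words. It outputs $U$ with probability at least $1-\delta-1.06\,mB$.*

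*Proof.* With constant probability, $Q$ forces all models but one to vote 0. The answers then read one coordinate of every signature. See Appendix A.3 for the full proof. ∎

The bound on the attack's success improves as the curator tightens the budget.

### 4.3 Arbitrary Universes

The attack does not depend on random data. Call a word an *anchor* if it occurs in exactly one record, and *$k$-rare* if it occurs in at most $k$ records.

**Theorem 4.4.** *Fix any universe of $n\ge8m$ records in which every record has an anchor, and use the counting learner. For $k\ge1$, an uninformed adversary makes $T=O(md\log n+m\log(1/\delta))$ queries to the Gaussian service and outputs, for every record, its label and the set of its $k$-rare words. It runs in time $n^k\cdot\mathrm{poly}(T)$ and fails with probability at most*
$$\delta+1.06\,mB+e^{-n/32}+d\,(2m)^{3/2}\Big(\frac34\Big)^m+\frac1\mu\Big(n^2+d\sum_{i\le k}\binom ni\Big).$$

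*Proof.* Extract the ensemble, read the signatures from the anchors, and write each word's weights as a short sum of signed signatures. See Appendix A.4 for the full proof. ∎

Thus $k$ can be of order $m/\log n$ once $m\ge C\log d$. Training more models allows more frequent words to be traced.

## 5. Other Voting Rules

One might try to repair the service by changing how it resolves a split vote.

**Definition 5.1 (Voting Service).** A *voting service* fixes a rule $\psi_t:2^{[m]}\to[0,1]$ before it sees $x_t$, and answers 1 with conditional probability $\psi_t(V(x_t))$. The rule may depend on the entire past. It is *faithful* if $\psi_t(\emptyset)=0$ and $\psi_t([m])=1$. It is *symmetric* if $\psi_t(V)$ depends only on $|V|$.

The Gaussian service is a voting service, with the rule computed in the proof of Lemma 3.1. Three rules from later work are faithful and symmetric, and have zero MI with $J$:

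- a fair coin on split votes [5];
- the majority vote [5];
- the rule $\psi(V)=|V|/m$ [7].

We consider these rules as ways to serve predictions, which is not their original use.

Order $[m]$ uniformly at random and let $V$ be the set preceding $j$. The *influence* of $j$ on a rule $\psi$ is $\mathbb E|\psi(V\cup\{j\})-\psi(V)|$. For monotone rules this is the Shapley value [19].

**Theorem 5.2.** *Let $0<\eta\le1/m$. Use the counting learner on any universe, and give an uninformed adversary $C\eta^{-1}\log m\,\log(m/\delta)$ anchors of distinct records, chosen independently of the signatures. There is a non-adaptive attack, polynomial in $m,n,d,1/\eta,1/\delta$, with the following property. Against any voting service, with probability at least $1-\delta$, it outputs only members of $\{w_1,\dots,w_m\}$, and:*

1. *if every $\psi_t$ is faithful and symmetric, it outputs all of them;*
2. *if $\psi_t=\psi$ is a fixed rule, chosen independently of the signatures, it outputs every model of influence at least $\eta$;*
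3. *for the Gaussian service, it outputs every model that stays live.*

*Proof.* A few anchors induce a uniformly random ordering of the models. Rescaling the query switches their votes one at a time in that order. Each visible jump in the answer probability exposes one model. See Appendix A.5 for the full proof. ∎

**Corollary 5.3.** *Consider the linkage task with $m\ge6\log_2(n/\delta)$ and $n\ge Cm\log m\,\log(m/\delta)$. An uninformed polynomial-time adversary recovers $U$ from any faithful symmetric voting service with probability at least $1-2\delta$. It recovers $U$ from the Gaussian service with probability at least $1-2\delta-9B$.*

*Proof.* The names are anchors of distinct records. Apply Theorem 5.2 with $\eta=1/m$, and group words of equal sign by their weights in the recovered models. By Lemma A.1, all pairs of signatures differ in more than $m/8$ positions, except with probability at most $\delta$. The grouping is then correct if at most $m/8$ models are missing. For the Gaussian service, Lemma 3.1 and Markov's inequality show that more than $m/8$ models cease to be live with probability at most $9B$. ∎

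A small constant total budget therefore does not prevent reconstruction either.

**Remark 5.4 (What Escapes).** The influences on a faithful rule sum to at least 1. In the setting of Theorem 5.2, every fixed faithful rule thus exposes at least one model. Always answering with $w_1$ exposes no more than that model and has zero MI with $J$, but it amounts to serving an unprotected model. Mechanisms that combine weights in place of votes fall outside Definition 5.1.

## 6. Limits on the Privacy Guarantees

### 6.1 The Informed Rates Are Attained

**Corollary 6.1.** *Consider the linkage task with $n\ge8m$, and let $\gamma=\delta+1.06\,mB+e^{-n/32}+n^2/\mu$. With $T=O(md+m^2\log m+m\log(1/\delta))$ queries to the Gaussian service, an uninformed adversary recovers $U$ and the family $\{S_1,\dots,S_m\}$ with probability at least $1-\gamma$. It can output $S$ and $w(S)$ with probability at least $(1-\gamma)/m$, and a record of $S$ with probability at least $\frac12-\gamma$.*

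*Proof.* By Lemma A.1 and a union bound, the models are linearly independent and the signatures are distinct, except with probability $e^{-n/32}+n^2/\mu$. Apply Theorem 3.2 with $K=1$. Words with equal weights in all models form a record, and the support of $w_j$ identifies $S_j$. For the last two claims, output a uniformly random subset with its model, or the record containing a fixed name. ∎

The reconstruction bounds of [1] exceed the informed prior rates by at most $\sqrt{B/2}$. When $\gamma$ is small, restricting to uninformed adversaries cannot remove more than this excess from a bound that holds for all tasks and learners.

### 6.2 The Worst-Case Increase in Leakage

In this subsection, information is measured in bits, over the randomness of both $U$ and the subsets. The baseline $I(S;w(S))$ is what publishing the unprotected weights reveals about their training set.

**Theorem 6.2 (Leakage Factor).**

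1. *Take any distribution of $U$, any deterministic learner with finite range, and any service that accesses the data only through $w_1,\dots,w_m$. Every uninformed adversary has*
$$I(U;\mathrm{view})\le m\cdot I(S;w(S)).$$
2. *Take the linkage task with $m\ge8$ and $n\ge2^{m+1}$. There is an uninformed adversary making $T=O(md)$ queries to the Gaussian service such that, whenever $B\le1/(4m^2)$,*
$$I(U;\mathrm{view})\ge\Big(1-\frac1s\Big)\Big(m-\frac12\log_2m-6\Big)\cdot I(S;w(S)).$$

*Proof.* Each $S_j$ has the law of $S$. Data processing gives
$$I(U;\mathrm{view})\le H(w_1,\dots,w_m)\le mH(w(S))=m\,I(S;w(S)).$$
Part 2 is proved in Appendix A.6. ∎

As $s$ and $m$ grow, the two bounds agree to a factor $1-o(1)$. The resources used for reconstruction are also necessary.

**Proposition 6.3.** *On the linkage task, let the service access the data only through the models, and put $k=\lfloor n/8\rfloor$. An uninformed adversary making $T$ queries outputs $U$ with probability at most*
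$$\min\Big\{2^T\big((n/2)!\big)^{-2(s-1)},\ \ 2^{-k}+e^{-k^2/\mu}\Big\}.$$

*Proof.* The first bound counts transcripts, and the second counts repeated signatures. See Appendix A.6 for the full proof. ∎

The first bound forces $T=\Omega(d\log n)$. Theorem 4.3 is therefore optimal for constant $\delta$ and $s\le\mathrm{poly}(n)$. The second bound and Corollary 6.1 place the threshold for full reconstruction at $\mu\asymp n^2$, that is, at $m=(2+o(1))\log_2n$.

### 6.3 The Published Parameters

Take $m=128$, $b=2^{-32}$ and $T=10^6$. Here [1] bounds the success of inferring membership in $S$ by 51.08%. Take the linkage task with $n=50{,}000$ and $s=16$. By Proposition 4.2, the service has test accuracy above 99%.

**Proposition 6.4.** *With these parameters, an uninformed adversary recovers the record containing any chosen name with probability above $0.96$. Each query has two nonzero entries, equal to $1$ and $-1$.*

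*Proof.* Let $u$ be the name. There are 375,000 words $v$ of its sign in the other fields. For each, submit $y_u(e_u-e_v)$ until the answer is 1, at most 60 times, and stop after $10^6$ queries in total. Output $u$ and the words that never produced a 1.

Model $j$ has score $a_u(j)-a_v(j)$. For the 15 words in the record of $u$, every answer is 0. For any other word, $V\neq\emptyset$ unless its signature equals $a_u$. Such a collision occurs with probability at most $n/\mu<10^{-30}$.

An ideal service answers 1 to each query on a wrong word with probability at least $0.499$. Some wrong word survives with probability at most $375{,}000\cdot0.501^{60}<10^{-12}$. The queries run out only if 999,100 such trials give fewer than 375,000 ones. By Azuma's inequality this has probability below $10^{-12}$. Finally, $1.06\,mB<0.032$. ∎

**Table 1.** Proved bounds on the probability of recovering a chosen record.

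| Available to the adversary | Probability |
|---|---|
| Weights of the unprotected model trained on $U$ | $<10^{-65}$ |
| Weights of the unprotected model trained on $S$ | $<10^{-56}$ |
| $10^6$ PAC-private labels | $>0.96$ |

## 7. Related Work

**PAC Privacy.** The framework is due to Xiao and Devadas [3], and finite families of subsets were used in [4]. The mechanism of [1] has since been adapted to fine-tuning [5], text generation [6] and databases [7]. The closest observations to ours are in [5] and [6]. The first states that leakage about the universe is not covered by the guarantee. The second finds that a memorized canary is emitted at about the same rate whether or not the secret subset contains it. To our knowledge, no earlier work shows that PAC privatization exposes records that the unprotected weights hide, or determines the worst-case increase in leakage. That a data-dependent noise level can itself leak was already noted by Nissim, Raskhodnikova and Smith [8].

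**Model Extraction.** A single linear classifier can be extracted from its labels [9, 10]. Intersections of halfspaces can be learned with membership queries under suitable conditions [11]. Theorem 3.2 combines two standard tools: finding affinely independent vertices with an optimization oracle [12], and noisy binary search [13]. Our contribution there is that posterior-aware noise supplies the oracle for the whole ensemble at an arbitrarily small budget.

**Reconstruction from Aggregates.** Reconstruction from noisy subset sums goes back to Dinur and Nissim [14]. Sums over unknown subsets arise in the hidden subset sum problem [15] and in the disaggregation of federated updates across rounds [16]. The latter is closest in spirit to our use of signatures. Anchor words come from topic modeling [17]. See also [18] on inverting ensembles and [20] on grouping records from repeated aggregates. In our setting the overlapping sums are never released, and they exist only because the defense computes them.

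## 8. Conclusion

The reconstruction guarantees of PAC-private prediction cannot, in general, be pushed below the informed prior rates by assuming an uninformed adversary. In the worst case the service leaks nearly $m$ times as much as one unprotected model. On our task, no faithful symmetric way of resolving split votes prevents reconstruction. A deployment in which the universe is sensitive therefore needs a separate guarantee for it.

Our attacks are proved for linear classifiers, and the separation uses a constructed task. Whether neural ensembles on natural data show a comparable increase remains open.

## Appendix A. Deferred Full Proofs

### A.1 Random Signatures

**Lemma A.1.** *For $m\ge24$, two independent signatures differ in at most $m/8$ positions with probability at most $2^{-m/3}$. For every even $m$ and $n\ge8m$, a set of $n$ independent signatures spans $\mathbb R^m$ except with probability $e^{-n/32}$.*

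*Proof.* By the entropy bound, a Hamming ball of radius $m/8$ has at most $2^{0.544m}$ points. Dividing by $\mu$ gives at most $\sqrt{2m}\,2^{-0.456m}$, which is at most $2^{-m/3}$ for $m\ge24$.

For the second claim, fix $c\ne0$ in $\mathbb R^m$. If $c$ is constant, then $\langle c,a\rangle\ne0$ for all $a\in\mathcal A$. Otherwise pick $j,j'$ with $c_j\ne c_{j'}$. With probability at least $\frac12$ we have $a(j)\ne a(j')$, and then swapping these entries changes $\langle c,a\rangle$. Hence $\Pr[\langle c,a\rangle\ne0]\ge\frac14$.

Each new signature thus leaves any proper subspace with probability at least $\frac14$. The failure probability is at most $\Pr[\mathrm{Bin}(n,\frac14)<n/8]\le e^{-n/32}$. ∎

### A.2 Proof of Theorem 3.2

Assume an ideal service. For $Z\in\mathbb Z^d$ let $h(Z)=\max\{0,\max_j\langle w_j,Z\rangle\}$. For an integer $\theta\ge1$, we have $h(Z)\ge\theta$ exactly when $V(Z/\theta)\ne\emptyset$. Nine repetitions of this query decide the comparison with conditional error at most $(2/3)^9<1/24$.

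**Computing $h$.** Suppose $h(Z)<2^D$. We use the search of [13]. Take the binary tree of dyadic subintervals of $[0,2^D)$, and attach an infinite chain of copies below each leaf. Start at the root. In each step, use two comparisons to test whether $h(Z)$ lies in the current interval. If not, move up, or stay if at the root. If so, move down, using a third comparison to choose between two children.

The nodes whose intervals contain $h(Z)$ form a path. Define the potential of a node as the depth of its deepest ancestor on this path, counting itself, minus its distance to that ancestor. A step with correct comparisons raises the potential by 1. Any other step lowers it by at most 1, and has conditional probability at most $1/8$.

Run $N=2D+\lceil32\ln(1/\delta')\rceil$ steps. By Azuma's inequality, at most $N/4$ of them are wrong, except with probability $e^{-N/32}\le\delta'$. The final potential is then at least $N/2\ge D$, so the current node identifies $h(Z)$. We take $\delta'=\delta/(4m)$.

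**Finding a new model.** Suppose a set $F$ of fewer than $m$ models is known. By Cramer's rule, $F^\perp$ has an integer basis with entries at most $(mK)^m$ in absolute value, computable in polynomial time. Let $z$ be a combination of this basis with independent uniform coefficients in $\{1,\dots,\lceil2m/\delta\rceil\}$. A fixed missing model lies outside the span of $F$. Its inner product with $z$ is therefore nonzero except with probability $\delta/(2m)$.

Put $M=2K+1$ and $Z^\pm=\pm M^dz+\sum_{v=1}^dM^{v-1}e_v$. Then
$$\langle w_j,Z^\pm\rangle=\pm M^d\langle w_j,z\rangle+\sum_vM^{v-1}w_j(v),$$
and the last sum has absolute value at most $(M^d-1)/2$.

The larger of $h(Z^+)$ and $h(Z^-)$ thus exceeds $M^d/2$. It is attained by a model with $\langle w_j,z\rangle\ne0$, which is not in $F$. Its lowest $d$ digits in base $M$, with digit set $\{-K,\dots,K\}$, are the coordinates of that model.

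We repeat this $m$ times. There are $2m$ searches, each with $D=O(d\log M+m\log(mK)+\log(1/\delta))$. The total failure probability is at most $\delta$. ∎

### A.3 Proof of Theorem 4.3

Assume an ideal service. The assumption on $n$ leaves room for $L$ disjoint masks, and it implies $m\ge24$. For a mask $(Q,u)$, let $N(Q)$ be the set of models whose training sets contain no word of $Q$. The document formed for $v$ has vote set
$$V=\begin{cases}\{j\in N(Q):a_v(j)=1\},&y_v=1,\\ \{j\in N(Q):a_u(j)=1,\ a_v(j)=0\},&y_v=-1.\end{cases}$$
This also holds when $v\in Q$. The *true string* of $v$ lists the bits $\mathbf 1[V\ne\emptyset]$ over the $L$ masks. Words of the same record have the same true string.

**Different records have distant strings.** By Lemma A.1, all pairs of signatures differ in more than $m/8$ positions, except with probability $\binom n22^{-m/3}\le\delta/4$.

Fix two records with the same label. Condition on their signatures, and suppose these differ on a set $E$ with $|E|>m/8$. At least $L-2$ masks involve neither record, and the signatures in these masks remain independent and uniform.

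For $j'\ne j$ we have $\Pr[a(j')=0\mid a(j)=0]\le\frac12$. Since $m2^{-r}\in(\frac14,\frac12]$, each such mask satisfies
$$\Pr\big[N(Q)=\{j\},\ a_u(j)=1\big]\ge\tfrac12\,2^{-r}(1-m2^{-r})\ge\frac3{32m}.$$
These events are disjoint for different $j$. For $j\in E$, the event makes the true bits of the two records differ. Each of these masks thus separates the records with probability at least $3/256$. By Hoeffding's inequality, the true strings differ in at least $L/100$ positions, except with probability $e^{-\Omega(L)}$.

**The observed strings are accurate.** Each recorded bit is wrong with conditional probability at most $(2/3)^{18}<10^{-3}$. By Azuma's inequality, a given word has at most $L/500$ wrong bits, except with probability $e^{-\Omega(L)}$.

Take a union bound over all words and pairs of records, with $L$ a large enough multiple of $\log(d/\delta)$. With probability at least $1-\delta$, the observed distance is at most $L/250$ within a record. Between different records with the same label it is at least $L/100-L/250>L/250$. The output is then $U$, and $T=18Ld$. ∎

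### A.4 Proof of Theorem 4.4

Let $W$ be the $m\times d$ matrix with rows $w_j$, and let $I_v$ be the set of records containing word $v$. Column $v$ of $W$ is
$$W_v=\sum_{i\in I_v}y_ia_i .$$
Every record has an anchor, so every $y_ia_i$ occurs as a column. By Lemma A.1, $W$ has rank $m$ except with probability $e^{-n/32}$. Theorem 3.2 with $K=n$ then recovers $W$ up to the order of its rows, which plays no role below. The stated query count follows from $d\ge n\ge8m$.

**Identifying the records.** The signatures are distinct except with probability $n^2/\mu$. We show that, with high probability, only anchors have columns in $\mathcal A\cup-\mathcal A$.

The entries of $W_v$ sum to $\frac m2\sum_{i\in I_v}y_i$. This excludes $|I_v|\in\{0,2\}$, and it leaves at most one of $\mathcal A$ and $-\mathcal A$ possible for any given word. For $|I_v|\ge3$, condition on all but three of the signatures in the sum. Replace these three by uniform vectors in $\{0,1\}^m$. The original probability of any event is at most $(2^m/\mu)^3\le(2m)^{3/2}$ times its new probability.

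The entries of $W_v$ are now independent shifts of $\mathrm{Bin}(3,\frac12)$. Each lies in a prescribed two-element set with probability at most $3/4$. Hence, except with a further probability $d(2m)^{3/2}(3/4)^m$, the distinct columns in $\mathcal A\cup-\mathcal A$ are exactly the $n$ vectors $y_ia_i$. Their signs give the labels.

**Assigning the words.** For each $v$, search for a set $I$ of at most $k$ records with $\sum_{i\in I}y_ia_i=W_v$. For a fixed $I\ne I_v$, this equation determines one signature from the others, so it holds with probability at most $1/\mu$. A union bound over $v$ and $I$ excludes all false solutions. The search then returns $I_v$ if $v$ is $k$-rare, and nothing otherwise. ∎

### A.5 Proof of Theorem 5.2

Put $r=\lceil2\log_2m\rceil+1$, $L=\lceil4\eta^{-1}\ln(3m^2/\delta)\rceil$ and $\tau=\eta/20$. All weights lie in $[-n,n]$.

**Step 1: Random orderings.** Split the known anchors into $L$ disjoint groups of size $r$. For each group $v_1,\dots,v_r$, form all $2^r$ vectors
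$$z^0=\sum_{i=1}^r\pm2^{i-1}e_{v_i}.$$
When the signs match the labels of the anchors' records, model $j$ has score $\sum_i2^{i-1}a_{v_i}(j)$. Call the group *good* if these $m$ scores are distinct and positive.

Two models tie with probability at most $2^{-r}$, and a score vanishes with probability $2^{-r}$. A group is therefore good with probability at least $1-m^22^{-r}\ge\frac12$. The law of the signatures is invariant under permutations of $[m]$. Given that a group is good, it thus ranks the models, by decreasing score, in a uniformly random order. Different groups are independent.

**Step 2: Breaking ties.** Let $R=\lceil3L2^rm^2/\delta\rceil$ and draw $\xi$ uniformly from $\{1,\dots,R\}^d$. Replace each $z^0$ by the *probe*
$$z=(2dnR+1)z^0+\xi .$$
Since $|\langle w_j,\xi\rangle|\le dnR$, this preserves positive scores and strict inequalities between scores. Two unequal weight vectors tie on a given probe with probability at most $1/R$. Except with probability $\delta/3$, no probe has such a tie.

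**Step 3: Estimating the average rule.** Let $M=2n+1$. For each probe $z$, put $\Gamma=n\|z\|_1$ and list the queries
$$x(z,v,\theta)=\frac{Mz+e_v}{\theta},\qquad v\in[d],\quad\theta\in\{1,\dots,M\Gamma+n+1\}.$$
The list has polynomial length $\Lambda$. Submit $T$ independent uniform entries of the list. For each entry $x$, let $\hat g(x)$ be $\Lambda/T$ times the number of steps at which that entry was drawn and the answer was 1.

Let $\bar\psi=\frac1T\sum_t\psi_t$. The rule $\psi_t$ is fixed before the $t$-th draw. Step $t$ therefore contributes to $\hat g(x)$ a term in $[0,\Lambda/T]$ with conditional mean $\psi_t(V(x))/T$. Take $T=\lceil\Lambda^2\tau^{-2}\ln(6\Lambda/\delta)\rceil$. By Azuma's inequality, except with probability $\delta/3$,
$$|\hat g(x)-\bar\psi(V(x))|\le\tau\quad\text{for every listed }x.\tag{2}$$

**Step 4: Reading a model.** Fix a probe, and write $\sigma_j=\langle w_j,z\rangle$. Model $j$ votes 1 on $x(z,v,\theta)$ exactly when $M\sigma_j+w_j(v)\ge\theta$. For $h\in\{1,\dots,\Gamma\}$, consider the window
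$$Mh-n\le\theta\le Mh+n+1 .$$
Models with $\sigma_j>h$ vote 1 throughout the window, and models with $\sigma_j<h$ vote 0. A model with $\sigma_j=h$ votes 1 exactly when $\theta\le Mh+w_j(v)$. By Step 2, all models with score $h$ have the same weights.

Put $p^+=\bar\psi(\{j:\sigma_j\ge h\})$ and $p^-=\bar\psi(\{j:\sigma_j>h\})$. For every $v$, the value $\bar\psi(V(x(z,v,\theta)))$ is $p^+$ at the left end of the window and $p^-$ at the right end. It can change only between $\theta=Mh+w_j(v)$ and the next integer.

The attack *accepts* the window if, for $v=1$, the estimates at its two ends differ by more than $6\tau$. By (2), acceptance implies $|p^+-p^-|>4\tau$, so some model $j$ has score $h$. For every $v$, consecutive estimates then differ by more than $2\tau$ at the jump and by at most $2\tau$ elsewhere. This determines $w_j(v)$, and the attack outputs $w_j$.

Every output is thus a true model. Conversely, every window with $|p^+-p^-|\ge\eta/2=10\tau$ is accepted.

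**Step 5: The three cases.** For cases 1 and 3, a group is good and places model $j$ at rank $k$ with probability at least $1/(2m)$. Except with probability $m^2e^{-L/(2m)}\le\delta/3$, every pair $(j,k)$ occurs in some group.

In case 1, $\bar\psi$ is faithful and symmetric. For some $k$, it therefore increases by at least $1/m$ between $k-1$ and $k$ votes. Every model is read from a group that ranks it $k$-th.

In case 3, Lemma 3.1 gives $\bar\psi(\emptyset)=0$ and $\bar\psi(\{j\})\ge\frac13$ for every model $j$ that stays live. That model is read from a group that ranks it first.

In case 2, the absolute marginal contribution of $j$ in a uniform ordering lies in $[0,1]$ and has mean at least $\eta$. It is at least $\eta/2$ with probability at least $\eta/2$. Each group thus exposes $j$ with probability at least $\eta/4$. Some model of influence at least $\eta$ is missed with probability at most $me^{-L\eta/4}\le\delta/3$.

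In each case the three failure probabilities sum to at most $\delta$. ∎

### A.6 Proofs of Theorem 6.2(2) and Proposition 6.3

Logarithms here are to base 2. Put $\nu=n/2$. The linkage task has $(\nu!)^{2(s-1)}$ equally likely universes. Let $n_{y,a}$ be the number of records with label $y$ and signature $a$, and let $W$ be the matrix of weights.

A universe is compatible with $W$ if the words of each record have equal columns. Each compatible universe produces $W$ with probability $\mu^{-n}$. Given $W$, the universe is therefore uniform on a set of size
$$\prod_{y,a}(n_{y,a}!)^{s-1}.\tag{3}$$
This set depends only on the unordered ensemble $\mathcal W=\{w_1,\dots,w_m\}$.

**Theorem 6.2(2).** We have $\sum_{y,a}\log n_{y,a}!\le\sum_i\log n_{y_i,a_i}$. Since $\nu\ge2^m\ge\mu$,
$$\mathbb E\,n_{y_i,a_i}\le1+\nu/\mu\le2\nu/\mu .$$
Jensen's inequality, (3) and $\nu!\ge(\nu/e)^\nu$ give
$$I(U;\mathcal W)\ge(s-1)n\log\frac{\mu}{2e}\ge(s-1)n\Big(m-\frac12\log m-3\Big).$$

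Run the attack of Theorem 3.2 with $K=1$ and $\delta=1/(3m)$. It makes $O(md)$ queries and fails with probability at most $\delta+1.06\,mB+e^{-n/32}\le1/m$. Each weight $w_j(v)$ lies in $\{0,y_v\}$, so there are at most $2^{md}$ ensembles. Fano's inequality gives
$$H(\mathcal W\mid\mathrm{view})\le1+d\le3(s-1)n .$$
Hence
$$I(U;\mathrm{view})\ge I(U;\mathcal W)-H(\mathcal W\mid\mathrm{view})\ge\Big(1-\frac1s\Big)\Big(m-\frac12\log m-6\Big)d .$$
The coefficient of $d$ is positive for $m\ge8$, and $I(S;w(S))=H(w(S))\le d$. ∎

**Proposition 6.3.** Once its coins are fixed, the adversary has at most $2^T$ possible outputs. Since $U$ is uniform, this gives the first bound.

For the second, order the positive records by name. Let $X$ count those whose signature repeats that of an earlier one. Since $t!\ge2^{t-1}$, the product (3) is at least $2^X$. Even given $W$, the success probability is thus at most $\mathbb E\,2^{-X}$.

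Among the first $2k$ positive records there are either at least $k$ repeats or at least $k$ distinct signatures. In the second case, each of the next $2k$ records independently takes one of these signatures with probability at least $k/\mu$. The conditional expectation of $2^{-X}$ is then at most $(1-k/(2\mu))^{2k}\le e^{-k^2/\mu}$. Hence $\mathbb E\,2^{-X}\le2^{-k}+e^{-k^2/\mu}$. ∎
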